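# On the Necessity of Inward Pointing Conditions for the non Occurrence of the Lavrentieff Phenomenon: Linear Systems with Arbitrary Drift and Twisted Cylinders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inward pointing conditions are known to exclude the Lavrentieff phenomenon under state constraints. We prove two converse statements for closed sets $K\subset\mathbb R^n$ that are locally rectifiably connected.

For a linear system with a constant nonzero control matrix, a connected $K$ and a fixed interior initial state, linear-quadratic problems are free of the phenomenon for all integrable affine drifts if and only if the inward pointing condition of Frankowska and Tonon holds.

In the calculus of variations we add one unconstrained coordinate and consider smoothly twisted cylinders over $K$. These are free of the phenomenon for all smooth, convex, superlinear, state independent Lagrangians with quadratic end points costs if and only if all the Clarke tangent cones to $K$ have nonempty interior. When this fails, an arbitrarily small twist produces a gap for a suitable Lagrangian.

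## 1. Introduction

Let $K\subset\mathbb R^n$ be closed and nonempty, let $B$ be an $n\times m$ matrix, and let $A:[0,1]\to M(n\times n)$ and $b:[0,1]\to\mathbb R^n$ be integrable. We study the system

$$x'(t)=A(t)x(t)+b(t)+Bu(t),\quad u(t)\in\mathbb R^m\quad\text{for a.e. }t\in[0,1],\tag{1.1}$$

with the constraints

$$x(t)\in K\quad\text{for all }t\in[0,1],\qquad x(0)\in Q_0,\tag{1.2}$$

where $Q_0$ is either a singleton or $\mathbb R^n$. We call $(A,b)$ the *drift*. A pair $(x,u)$, with $x$ absolutely continuous and $u$ integrable, is *feasible* when (1.1) and (1.2) hold. The associated Bolza problem is to minimize

$$J(x,u):=\varphi(x(0),x(1))+\int_0^1L(t,u(t))\,dt\tag{1.3}$$

over feasible pairs. The *Lavrentieff phenomenon* occurs if the infimum becomes strictly larger when $u$ is required to be essentially bounded, with the convention $\inf\emptyset=+\infty$. For $x'=u$ this is the usual gap between absolutely continuous and Lipschitz arcs.

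Frankowska and Tonon [10] exclude the phenomenon, for a large class of nonlinear problems, by constructing *inward pointing trajectories*. These are solutions of a linearized system that stay in the interior of the Clarke tangent cone $C_K$ along the minimizer. Their existence gives normality of the maximum principle, and normality gives a bound on the optimal velocity. For (1.1) the inward pointing condition of [10] holds for every drift exactly when

$$\operatorname{Im}B\cap\operatorname{Int}(C_K(x))\neq\emptyset\qquad\forall\,x\in\partial K.\tag{1.4}$$

In particular $K$ has to be *wedged*, that is $\operatorname{Int}(C_K(x))\ne\emptyset$ for all $x\in K$. By a theorem of Rockafellar [15], this means that $K$ is locally the epigraph of a Lipschitz function.

A distinctive feature of the construction in [10] is that it works for *every* integrable matrix $A(\cdot)$. This suggests the following question. Is there a condition on $K$ and $B$, weaker than (1.4), that still excludes the Lavrentieff phenomenon for every drift?

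One might expect so. Condition (1.4) serves to bound a multiplier, whereas the absence of a gap is only an approximation property. For instance the cusp $\{x_2\ge\sqrt{|x_1|}\}$ is not wedged, yet it never creates a gap for $x'=u$ with free end points (Proposition 5.3 below).

We show that the answer is negative for all sets that are *locally rectifiably connected*, meaning that their intrinsic distance induces the Euclidean topology. This class contains the closed convex sets, the closed subanalytic sets and the closures of domains with continuous boundary.

Theorem 5.1 treats $B\neq0$, a connected $K$ and a fixed initial state in $\operatorname{Int}(K)$. It says that the following are equivalent:

- condition (1.4);
- the existence of inward pointing trajectories for all $A$;
- the absence of a gap in all linear-quadratic problems.

When (1.4) fails, we find a drift, with $\|A\|_{L^1}$ arbitrarily small, for which no control of nearly optimal cost lies in any $L^q$ with $q>2$. The quantifier over drifts is essential here, since (1.4) is not necessary for a given drift.

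These drifts are only integrable, but the obstruction is also present with smooth data. Theorem 5.2 concerns the system $y'=u$ in the *twisted cylinders*

$$K_{Y,c}:=\{(x,z)\in\mathbb R^n\times\mathbb R\ |\ Y(z)x+c(z)\in K\},\tag{1.5}$$

where $Y:\mathbb R\to M(n\times n)$ and $c:\mathbb R\to\mathbb R^n$ are $C^\infty$ and each $Y(z)$ is invertible. If $K$ is locally rectifiably connected and not wedged, then an arbitrarily small twist of $K\times\mathbb R$ carries a gap for some $C^\infty$, strictly convex, superlinear Lagrangian $L(t,u)$. For wedged $K$ no twisted cylinder does.

Both constructions use the same mechanism. Near a point where (1.4) fails, the reference trajectory touches $\partial K$ at finitely many points. A convex combination of the normals at these points is almost orthogonal to $\operatorname{Im}B$. After a small twist, the contacts force any competitor that is moderately close to the reference trajectory to be extremely close to it. A sequence of such passages carries this information from the final time back to a time at which the reference control blows up.

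We now describe the earlier work. Normality and Lipschitz regularity for absolutely continuous minimizers were obtained under inward pointing conditions in [9], [4], [8] and, for general wedged sets, in [10]. Further sufficient conditions for normality are due to Fontes and Frankowska [7]. Khalil and Lopes [12] proved normality for Lipschitz minimizers in the calculus of variations, with wedgedness as the only constraint qualification. Mariconda [14] excludes the Lavrentieff phenomenon under arbitrary state constraints by reparametrizing time, which requires a Lipschitz type condition on the time dependence of the Lagrangian.

For gaps between a problem and its relaxed or impulsive extension, Fusco and Motta [11] show that a gap implies abnormality. Examples of relaxation gaps under smooth constraints are given in [1]. We know of no earlier result that produces a Lavrentieff gap from every set, in a general class, that violates the constraint qualification.

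In the classical examples of Manià [13] and of Ball and Mizel [2], the gap comes from the dependence of $L$ on the state. Here it comes from the constraint. The idea of fitting a smooth Lagrangian to a prescribed singular behaviour is familiar from Davie [6] and from [5]. The sufficiency parts of our theorems are essentially contained in [10], and the new results are the converses, Theorems 4.1 and 4.2.

Section 2 collects notations and a lemma on normals. Section 3 gives short proofs of the sufficiency statements. In Section 4 we state the two theorems on the occurrence of the phenomenon, and in Section 5 we deduce the characterizations. The constructions are carried out in Section 6.

## 2. Notations and Preliminaries

We write $\mathbb B$ for the closed unit ball, $e_1,\dots,e_n$ for the canonical basis, $\mathbb I$ for the identity matrix and $^*$ for transposition. Matrices carry the operator norm, and $\mathcal L$ is the Lebesgue measure.

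A unit vector $\nu$ is a *proximal normal* to $K$ at $a\in K$ if, for some $P\ge1$,

$$\langle\nu,x-a\rangle\le P|x-a|^2\qquad\forall\,x\in K.\tag{2.1}$$

For $x\in\partial K$, let $S_K(x)$ be the set of limits of unit proximal normals at points converging to $x$. It is nonempty and compact. By [16, Exercise 6.18 and Theorem 6.36], for $x\in\partial K$ the following are equivalent:

- $v\in\operatorname{Int}(C_K(x))$;
- $\langle\nu,v\rangle<0$ for all $\nu\in S_K(x)$;
- for some $\varepsilon>0$, $\ y+[0,\varepsilon](v+\varepsilon\mathbb B)\subset K$ for all $y\in K\cap(x+\varepsilon\mathbb B)$.

At interior points $C_K(x)=\mathbb R^n$. Hence $\{(x,v)\,|\,v\in\operatorname{Int}(C_K(x))\}$ is open in $K\times\mathbb R^n$. Suppose that $\bar x:[0,1]\to K$ and $w$ are continuous, with $w(t)\in\operatorname{Int}(C_K(\bar x(t)))$ for all $t$. By compactness there is $r>0$ such that

$$w(t)+r\mathbb B\subset\operatorname{Int}(C_K(\bar x(t))),\qquad\bar x(t)+[0,r](w(t)+r\mathbb B)\subset K\qquad\forall\,t\in[0,1].\tag{2.2}$$

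**Definition 2.1.** Let $\ell_K(x,y)\in[0,+\infty]$ be the infimum of the lengths of the curves in $K$ joining $x$ to $y$. The set $K$ is *locally rectifiably connected at* $\hat x\in K$ if $\ell_K(x,\hat x)\to0$ as $K\ni x\to\hat x$. It is *locally rectifiably connected* if this holds at each of its points.

In a connected set of this kind $\ell_K$ is finite, because the classes of the relation $\ell_K(x,y)<\infty$ are open in $K$. Closed convex sets have the property, and so do closed subanalytic sets [3, Section 6].

We say that $K$ has the *segment property* if for every $x\in K$ there are $v\in\mathbb R^n$ and $r>0$ with

$$y+sv\in\operatorname{Int}(K)\qquad\forall\,y\in K\cap(x+r\mathbb B),\ \ s\in(0,r].$$

This is the case when $K$ is locally the epigraph of a continuous function. Such a set is locally rectifiably connected. Indeed, for fixed $s$ and $y$ close to $x$, the polygonal line through $y$, $y+sv$, $x+sv$, $x$ lies in $K$.

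**Lemma 2.2.** *Let $K$ be locally rectifiably connected at $\hat x$, and let $\operatorname{Im}B\cap\operatorname{Int}(C_K(\hat x))=\emptyset$. Then there are $k\ge1$, numbers $\lambda_1,\dots,\lambda_k>0$ with sum $1$, and $\theta\in\mathbb B$ with $B^*\theta=0$, having the following property. For every $\varepsilon>0$ there exist $a_1,\dots,a_k\in K$ and unit proximal normals $\nu_i$ at $a_i$ such that*

*i) $\left|\sum_i\lambda_i\nu_i-\theta\right|\le\varepsilon$;*

*ii) some closed curve in $K$, based at $\hat x$ and of length at most $\varepsilon$, visits $a_1,\dots,a_k$ in this order.*

*Proof.* Since $0\in\operatorname{Im}B$, we have $\hat x\in\partial K$. Suppose that the compact convex set $\operatorname{co}S_K(\hat x)$ does not meet $\ker B^*$. Separation then gives $v\in\operatorname{Im}B$ with $\langle\nu,v\rangle<0$ on $S_K(\hat x)$, contrary to the assumption.

Thus some $\theta\in\ker B^*$ is a convex combination, with positive weights $\lambda_i$, of $k$ elements of $S_K(\hat x)$. Approximate these elements by proximal normals $\nu_i$ at points $a_i$ with $\ell_K(a_i,\hat x)<\varepsilon/(2k)$. The required curve goes from $\hat x$ to each $a_i$ and back. □

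## 3. Inward Pointing Trajectories and Boundedness of Optimal Controls

Let $\bar x:[0,1]\to K$ be continuous. An *inward pointing trajectory along $\bar x$* is an absolutely continuous $w$ such that, for some integrable $v$,

$$w'(t)=A(t)w(t)+Bv(t)\ \text{ a.e.},\qquad w(t)\in\operatorname{Int}(C_K(\bar x(t)))\quad\forall\,t\in[0,1].\tag{3.1}$$

For absolutely continuous $\bar x$, the next lemma is a special case of [10, Theorem 4.1]. The lemma after it replaces the use of the maximum principle in [10, Section 6]. In our setting both have short direct proofs.

**Lemma 3.1.** *Assume (1.4). For every integrable $A$ and every continuous $\bar x:[0,1]\to K$ there is an inward pointing trajectory along $\bar x$. If $\bar x(0)\in\operatorname{Int}(K)$, it can be chosen with $w(0)=0$.*

*Proof.* A partition of unity gives a continuous $v_0$ with $Bv_0(t)\in\operatorname{Int}(C_K(\bar x(t)))$ for all $t$. If $\bar x(0)\in\operatorname{Int}(K)$, we may take $v_0(0)=0$. Let $X(t,\tau)$ be the transition matrix of $A$, and for $s>0$ set

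$$w_s(t):=X(t,0)Bv_0(0)+\int_0^tse^{s\tau}X(t,\tau)Bv_0(\tau)\,d\tau.$$

This function solves the equation in (3.1). Moreover $e^{-st}w_s(t)$ is the average of $X(t,\cdot)Bv_0(\cdot)$ for a probability measure on $[0,t]$ that gives mass at most $e^{-sh}$ to $\{\tau\le t-h\}$. Hence $e^{-st}w_s(t)\to Bv_0(t)$ uniformly as $s\to\infty$. By (2.2), $w_s$ is inward pointing for large $s$. □

**Assumption (H).** The function $\varphi\ge0$ is locally Lipschitz. The function $L\ge0$ is continuous, convex in $u$, and $\min_tL(t,u)/|u|\to+\infty$ as $|u|\to\infty$.

**Lemma 3.2.** *Assume (H), and let $(\bar x,\bar u)$ be optimal with finite cost. Suppose that there is an inward pointing trajectory $w$ along $\bar x$, with $w(0)=0$ if $Q_0$ is a singleton. Then $\bar u\in L^\infty$.*

*Proof.* Let $v$ be as in (3.1). Setting $v=0$ on $\{|v|+|\bar u|>R\}$, while keeping $w(0)$, changes $w$ uniformly little when $R$ is large. By (2.2) we may therefore assume that $|v|+|\bar u|\le R$ wherever $v\ne0$. Let $r\le1$ be as in (2.2).

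Suppose that $\bar u\notin L^\infty$. For $N>\max\{R,1\}$ put $S:=\{|\bar u|>N\}$ and $\mu:=\int_S|\bar u|$. Then $0<\mathcal L(S)\le\mu$, and $\mu\to0$ as $N\to\infty$.

Use the control $0$ on $S$ and $\bar u+hv$ elsewhere, and start at $\bar x(0)+hw(0)$. The resulting trajectory differs from $\bar x+hw$ by at most $C\mu$, with $C>0$ independent of $N$ and $h$. By (2.2) it is feasible for $h=C\mu/r$ and $N$ large.

The functions $L(t,\cdot)$ are Lipschitz on $R\mathbb B$, uniformly in $t$. Hence the cost exceeds $J(\bar x,\bar u)$ by at most

$$C'\mu-\int_SL(t,\bar u)\,dt\le\mu\Big(C'-\inf_{t,\ |u|>N}\frac{L(t,u)}{|u|}\Big),$$

with $C'$ independent of $N$. This is negative for large $N$, contradicting optimality. □

**Remark 3.3.** The condition (4.4) of [10] asks that, near $x\in\partial K$, every velocity which is not strictly inward admit a tangent direction $v$ to the convexified velocity set with $\langle p,v\rangle\le-\rho$ for all $p\in\partial^*d(x)$. Here $\partial^*d$ is the reachable gradient of the oriented distance to $K$, and the bounds on $|v|$ and $\rho>0$ are locally uniform.

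For (1.1) all these tangent cones equal $\operatorname{Im}B$. Therefore (1.4) implies that condition for every drift, by [10, Propositions 2.1 and 2.2]. Conversely, apply the condition to the zero drift and the zero velocity. Since $S_K(x)\subset\partial^*d(x)$ (see [10, Section 7]), we obtain (1.4).

## 4. Occurrence of the Lavrentieff Phenomenon

The two theorems of this section are proved in Section 6. Both assume local rectifiable connectedness at one point only.

**Theorem 4.1.** *Let $B\ne0$, let $K$ be locally rectifiably connected at $\hat x$, and assume that*

$$\operatorname{Im}B\cap\operatorname{Int}(C_K(\hat x))=\emptyset.$$

*Let $Q_0=\{x_0\}$, where $x_0\in K$ and $\ell_K(x_0,\hat x)<\infty$, and let $E>1$. Then there exist $\Lambda>0$ and an integrable drift $(A,b)$, with $\|A\|_{L^1}$ as small as we wish, such that for*

$$J(x,u)=\Lambda|x(1)-\hat x|^2+\int_0^1|u|^2dt$$

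*the following hold:*

*i) some feasible pair has $J=1$;*

*ii) if $(x,u)$ is feasible and $J(x,u)\le E$, then $u\notin L^q$ for every $q>2$.*

*If $B$ is onto and $x_0\in\operatorname{Int}(K)$, we can also arrange that some feasible pair has a bounded control.*

Without the last assumption, the infimum over bounded controls may be $+\infty$.

By a *smooth variational problem* on a closed set $\mathcal K\subset\mathbb R^{n+1}$ we mean the minimization of

$$\mathcal J(y):=\Lambda\big(|y(0)-y_0|^2+|y(1)-y_1|^2\big)+\int_0^1L(t,y'(t))\,dt$$

over absolutely continuous $y:[0,1]\to\mathcal K$. Here $\Lambda>0$, $y_0,y_1\in\mathbb R^{n+1}$, and $L$ is $C^\infty$, satisfies (H) and has a positive definite Hessian in $u$. Constant arcs are admissible, so the infimum over Lipschitz arcs is finite.

**Theorem 4.2.** *Let $K$ be locally rectifiably connected at $\hat x$, let $\operatorname{Int}(C_K(\hat x))=\emptyset$, and let $E>1$. Then there exist a twisted cylinder $K_{Y,c}$ and a smooth variational problem on it such that*

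*i) some arc in $K_{Y,c}$ has $\mathcal J\le1$;*

*ii) no Lipschitz arc in $K_{Y,c}$ has $\mathcal J\le E$.*

*The maps $Y-\mathbb I$ and $c$ are supported in $[-1,1]$, and can be taken arbitrarily small in any prescribed $C^l$ norm.*

**Remark 4.3.** The minimizers of these problems satisfy no normal maximum principle. Such a principle would say that $\bar u(t)$ maximizes $\langle q(t),Bu\rangle-L(t,u)$ for a bounded costate $q$. Comparison with $u=0$ would then give $\bar u\in L^\infty$.

## 5. Necessary and Sufficient Conditions for the non Occurrence of the Lavrentieff Phenomenon

By a *linear-quadratic problem* we mean (1.1)–(1.3) with an arbitrary integrable drift, $L=|u|^2$ and $\varphi=\Lambda|x(1)-x_1|^2$, where $\Lambda\ge0$ and $x_1\in\mathbb R^n$.

**Theorem 5.1.** *Let $K$ be closed, connected and locally rectifiably connected. Let $B\neq0$ and $Q_0=\{x_0\}$ with $x_0\in\operatorname{Int}(K)$. The following are equivalent.*

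*i) The inward pointing condition (1.4) holds.*

*ii) For every integrable $A$ and every absolutely continuous $\bar x:[0,1]\to K$ with $\bar x(0)=x_0$, there is an inward pointing trajectory along $\bar x$ with $w(0)=0$.*

*iii) In every linear-quadratic problem with finite infimum, all optimal controls are essentially bounded.*

*iv) No linear-quadratic problem exhibits the Lavrentieff phenomenon.*

*Proof.* Lemma 3.1 gives i) ⇒ ii), and Lemma 3.2 gives ii) ⇒ iii). A finite infimum is attained, by weak compactness in $L^2$, so iii) ⇒ iv). Finally, suppose that (1.4) fails at $\hat x$. Since $\ell_K(x_0,\hat x)<\infty$, Theorem 4.1 applies and contradicts iv). □

If $K$ is also compact, these properties hold if and only if $B$ is onto and $K$ is wedged. Indeed, a unit vector $\theta\in\ker B^*$ is a proximal normal at any maximum point of $\langle\theta,\cdot\rangle$ on $K$, and (1.4) fails at that point.

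**Theorem 5.2.** *Let $K$ be closed, nonempty and locally rectifiably connected. The following are equivalent.*

*i) $K$ is wedged.*

*ii) For every smooth variational problem on every twisted cylinder over $K$, all minimizers are Lipschitz.*

*iii) No smooth variational problem on a twisted cylinder over $K$ exhibits the Lavrentieff phenomenon.*

*Proof.* If $K$ is wedged, then so is $K_{Y,c}$, being the image of $K\times\mathbb R$ under a diffeomorphism. Lemmas 3.1 and 3.2, with zero drift, $B=\mathbb I$ and a free initial point, give ii). Minimizers exist by Tonelli's theorem, so ii) ⇒ iii). Theorem 4.2 gives iii) ⇒ i). □

The twist cannot be omitted from this statement.

**Proposition 5.3.** *If $K$ has the segment property, then no smooth variational problem on $K\times\mathbb R$ exhibits the Lavrentieff phenomenon.*

*Proof.* The set $\mathcal K:=K\times\mathbb R$ also has the segment property. Let $\bar y$ be an arc in $\mathcal K$ with finite cost. There are $r>0$, finitely many relatively open intervals $I_l$ covering $[0,1]$, and vectors $v_l$ such that

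$$y+sv_l\in\operatorname{Int}(\mathcal K)\quad\text{whenever } t\in I_l,\ \ y\in\mathcal K\cap(\bar y(t)+r\mathbb B),\ \ 0<s\le r.$$

Any given interval meets $\{|\bar y'|\le R\}$ in a set of positive measure once $R$ is large. So, for some $R$, there are Lipschitz functions $\chi_l\ge0$ supported in $I_l$, with positive sum, whose derivatives vanish a.e. on $\{|\bar y'|>R\}$.

Put $y_h:=\bar y+h\sum_l\chi_lv_l$. Adding the terms one at a time, we see that $y_h$ lies in $\operatorname{Int}(\mathcal K)$ for small $h>0$. Moreover $\mathcal J(y_h)\to\mathcal J(\bar y)$ as $h\to0$.

For fixed $h$, keep $y_h(0)$ and replace $y_h'$ by $0$ on $\{|y_h'|>N\}$. The resulting Lipschitz arcs lie in $\mathcal K$ for large $N$, and their costs converge to $\mathcal J(y_h)$. □

**Corollary 5.4.** *Let $K$ have the segment property without being wedged, as does $\{x_2\ge\sqrt{|x_1|}\}$. Then the Lavrentieff phenomenon occurs for no smooth variational problem on $K\times\mathbb R$, but it does occur on arbitrarily small twists of $K\times\mathbb R$.*

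**Remark 5.5.** *i)* Theorem 5.2 needs a connectedness hypothesis. The set $K=(-\infty,0]\cup\bigcup_{j\ge1}[2^{-2j},2^{1-2j}]$ is not wedged at $0$. Its components are wedged, however, and each arc stays over a single component, so ii) holds.

*ii)* The unconstrained coordinate is needed as well. The set $K=\{0\}$ is not wedged and contains only a constant arc. We do not characterize here the sets that are free of gaps for smooth data when no coordinate is added.

## 6. Construction of the Lavrentieff Gaps

In both proofs $k$, $\lambda_i$ and $\theta$ are given by Lemma 2.2. We fix a small $\delta_0\in(0,\lambda_k/4]$ and put $\delta_j:=\delta_02^{-j^2}$ for $j\ge1$.

### Proof of Theorem 4.1

**Step 1: contact points.** For each $j$, apply Lemma 2.2 with $\varepsilon=\delta_j$. This gives points $a_i$, normals $\nu_i$ and a closed curve, whose dependence on $j$ we suppress. Let $P_j\ge1$ be a common constant in (2.1) for these normals, and set

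$$r_j:=\frac{\delta_j}{8\sqrt n\,P_j}.$$

For $\xi\in\{\pm e_1,\dots,\pm e_n\}$ define

$$p_\xi:=\lambda_k^{-1}\Big(\theta+\delta_j\xi-\sum_i\lambda_i\nu_i\Big),\qquad Y_\xi:=\mathbb I+\nu_kp_\xi^*.$$

Then $\|Y_\xi-\mathbb I\|\le2\delta_j/\lambda_k\le1/2$ and

$$\sum_{i<k}\lambda_i\nu_i+\lambda_kY_\xi^*\nu_k=\theta+\delta_j\xi.\tag{6.1}$$

**Step 2: time scales.** Let $M:=2\|B\|(\sqrt E+1)$, and fix a unit vector $e\in\mathbb R^m$ with $Be\ne0$. Choose $h_j>0$ such that

$$h_j\le2^{-j^2-2},\qquad M\sqrt{h_j}\le r_{j+1}/3.$$

Put $d_j:=|Be|\sqrt{2^{-j}h_j}$ and $d_0:=1$. Next choose $g_j>0$, with $g_1\le1/8$ and $g_{j+1}\le g_j/2$, so small that

$$\varepsilon_j:=\frac{8\sqrt n\,M\sqrt{g_j}}{\delta_j}\le\frac13\min\{r_j,\ r_{j+1},\ d_{j-1},\ d_j\}.\tag{6.2}$$

Note that $M\sqrt{g_j}\le\varepsilon_j$.

Starting from $t=1$ and moving to the left, place adjacent compact intervals $G_1,H_1,G_2,H_2,\dots$ of lengths $g_1,h_1,g_2,h_2,\dots$. They accumulate at some $\tau\ge1/2$.

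**Step 3: the drift.** We define $\bar x$, $\bar u$ and a matrix function $Y$.

- On $[0,\tau]$, $\bar x$ is a Lipschitz curve in $K$ from $x_0$ to $\hat x$, while $\bar u=0$ and $Y=\mathbb I$.
- On $H_j$, $\ \bar x=\hat x$, $\ \bar u=(2^jh_j)^{-1/2}e$ and $Y=\mathbb I$.
- On $G_j$, $\bar u=0$. We divide $G_j$ into $2n$ intervals, one for each $\xi$. On the interval of $\xi$, $\bar x$ is a Lipschitz parametrization of the closed curve of Step 1, with $\bar x(s_i)=a_i$ at interior times $s_1<\dots<s_k$. The function $Y$ equals $Y_\xi$ at $s_k$, equals $\mathbb I$ at the other $s_i$ and at both ends of the interval, and is affine between these times.

On $G_j$ the variation of $\bar x$ is at most $2n\delta_j$, and that of $Y$ is at most $8n\delta_j/\lambda_k$. Hence both are absolutely continuous on $[0,1]$. Also $\|Y\|\le2$ and $\|Y^{-1}\|\le2$. Set

$$A:=Y'Y^{-1},\qquad b:=\bar x'-A\bar x-B\bar u,\qquad\Lambda:=9E/r_1^2.$$

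Then $A$ and $b$ are integrable and $\|A\|_{L^1}=O(\delta_0)$. The pair $(\bar x,\bar u)$ is feasible and has cost $\sum_j2^{-j}=1$. This proves i).

**Step 4: the estimate on $G_j$.** Let $(x,u)$ be feasible with $J(x,u)\le E$, and write $x=\bar x+Y\omega$. Then $\omega(0)=0$ and $\omega'=Y^{-1}B(u-\bar u)$. By the Cauchy–Schwarz inequality,

$$\int_S|\omega'|\,dt\le M\sqrt{\mathcal L(S)}\qquad\text{for every measurable }S\subset[0,1].\tag{6.3}$$

Since $B^*\theta=0$, we have $\langle\theta,\omega'\rangle=0$ a.e. outside $\bigcup_iG_i$. The intervals $G_i$ with $i\ge j$ have total length at most $2g_j$. Therefore

$$|\langle\theta,\omega(t)\rangle|\le2M\sqrt{g_j}\qquad\forall\,t\in G_j.\tag{6.4}$$

Let $\mu_j:=\max_{G_j}|\omega|$ be attained at $t^*$. Choose $\xi$ with $\langle\xi,\omega(t^*)\rangle\ge\mu_j/\sqrt n$, and let $s_i$ be the corresponding times. Since $x(s_i)\in K$, (2.1) gives

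$$\langle Y(s_i)^*\nu_i,\omega(s_i)\rangle=\langle\nu_i,x(s_i)-a_i\rangle\le4P_j\mu_j^2.$$

By (6.3), replacing $\omega(s_i)$ by $\omega(t^*)$ changes the left side by at most $2M\sqrt{g_j}$. Summing with the weights $\lambda_i$, and using (6.1) and (6.4), we get

$$\frac{\delta_j\mu_j}{\sqrt n}\le4P_j\mu_j^2+4M\sqrt{g_j}.$$

By the definitions of $r_j$ and $\varepsilon_j$,

$$\mu_j\le r_j\ \Longrightarrow\ \mu_j\le\varepsilon_j.\tag{6.5}$$

**Step 5: induction.** The final cost gives $|\omega(1)|\le r_1/3$, so $\mu_1\le r_1/3+M\sqrt{g_1}\le r_1$. If $\mu_j\le r_j$, then (6.5), (6.3) and (6.2) yield

$$\mu_{j+1}\le\varepsilon_j+M\sqrt{h_j}+M\sqrt{g_{j+1}}\le r_{j+1}.$$

Thus $\mu_j\le\varepsilon_j$ for all $j$. The interval $H_j$ lies between $G_{j+1}$ and $G_j$, so

$$\Big|\int_{H_j}B(u-\bar u)\,dt\Big|\le\varepsilon_j+\varepsilon_{j+1}\le\frac23d_j,\qquad\text{while}\qquad\Big|\int_{H_j}B\bar u\,dt\Big|=d_j.$$

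Hence $\|B\|\int_{H_j}|u|\ge d_j/3$. For $q>2$, Hölder's inequality gives

$$\|u\|_{L^q}\ge\frac{|Be|}{3\|B\|}\,2^{-j/2}\,h_j^{1/q-1/2}.$$

The right side tends to $+\infty$, because $h_j\le2^{-j^2}$. This proves ii).

Finally, let $B$ be onto and $x_0\in\operatorname{Int}(K)$. On $[0,\tau]$ we have $A=0$ and $b$ is bounded, so a bounded control keeps the state at $x_0$. Since $d_j\le r_{j+1}\le\delta_{j+1}$, both $A$ and $b$ are $O(\delta_0)$ in $L^1(\tau,1)$. For small $\delta_0$, the control $u=0$ on $[\tau,1]$ therefore keeps the state in $\operatorname{Int}(K)$. □

### Proof of Theorem 4.2

Here $B=\mathbb I$, so $\theta=0$. We work on the time interval $[-1,1]$, and an affine change of time gives the statement on $[0,1]$.

There is a new difficulty. The fast motion between the contact points must now be produced by the control, and a locally bounded Lagrangian cannot forbid a competitor to slow down. The twist is designed so that slowing down does not help the competitor at the contact points.

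**Step 1: the twisted cylinder.** Let

$$\Xi:=\{(\pm e_l,-1)\,|\ l=1,\dots,n\}\subset\mathbb R^{n+1},\qquad\rho_j:=\frac{2^{-j}}{20n(k+1)}.$$

For each $j$, apply Lemma 2.2 with $\varepsilon=\delta_j\rho_j$, and let $P_j\ge1$ be a common constant in (2.1). Divide $Z_j:=[2^{-j},2^{1-j}]$ into $2n$ equal intervals $Z_{j,\xi}$, $\xi\in\Xi$.

Fix $j$ and $\xi=(\xi^0,-1)$, and write $\delta,\rho$ for $\delta_j,\rho_j$. Then $Z_{j,\xi}=[z_0,z_0+10(k+1)\rho]$ for some $z_0$, and we put $z_i:=z_0+10i\rho$. Parametrize the closed curve of Lemma 2.2 by $\gamma_0:Z_{j,\xi}\to K$ so that

$$|\gamma_0'|\le\delta/4,\qquad\gamma_0(z_i)=a_i\ \ (1\le i\le k),\qquad\gamma_0\equiv a_k\ \text{ on }[z_k-4\rho,z_k+4\rho].$$

This is possible because each piece of the curve has an interval of length at least $6\rho$ at its disposal. Set

$$\kappa:=\frac{\delta}{\lambda_k}\le\frac14,\qquad p:=\lambda_k^{-1}\Big(\delta\xi^0-\sum_i\lambda_i\nu_i\Big),$$

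so that $|p|\le2\kappa\le1/2$.

Fix two functions, independent of $j$ and $\xi$:

- $\sigma\in C_c^\infty((-3,3))$, with $|\sigma'|\le1$ and $\sigma(s)=s$ on $[-1,1]$;
- $\chi\in C_c^\infty((-4,4))$, with $0\le\chi\le1$ and $\chi=1$ on $[-3,3]$.

For $z\in Z_{j,\xi}$ and $s:=(z-z_k)/\rho$ define

$$\Psi(x,z):=x+\big[\chi(s)\langle p,x-a_k\rangle-\kappa\rho\,\sigma(s)\big]\nu_k,\qquad\gamma(z):=\gamma_0(z)+\frac{\kappa\rho\,\sigma(s)}{1+\langle p,\nu_k\rangle}\,\nu_k.$$

Substitution shows that $\Psi(\gamma(z),z)=\gamma_0(z)\in K$. Moreover $|\gamma'|\le1/2$.

Put $\Psi(x,z):=x$ for $z=0$ and for $z\ge1$, put $\gamma(0):=\hat x$, and extend both maps evenly in $z$. Then $\Psi(x,z)=Y(z)x+c(z)$ with $\|Y-\mathbb I\|\le1/2$. On $Z_j$ the derivatives of order $l$ of $Y-\mathbb I$ and $c$ are bounded by $C_l\delta_02^{jl-j^2}$. Hence $Y$ and $c$ are $C^\infty$, and $Y-\mathbb I$ and $c$ are $O(\delta_0)$ in every $C^l$ norm. The Lipschitz curve

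$$\Gamma(z):=(\gamma(z),z),\qquad|z|\le1,$$

lies in $\mathcal K:=K_{Y,c}$.

**Step 2: the contact points.** We return to a fixed $Z_{j,\xi}$. On the slab $|z-z_i|\le\rho$ the map $\Psi$ is affine:

$$\Psi(y)=a_i+T_i(y-\Gamma(z_i)).\tag{6.6}$$

Here $T_i(\omega,\zeta)=\omega$ for $i<k$, and $T_k(\omega,\zeta)=\omega+(\langle p,\omega\rangle-\kappa\zeta)\nu_k$. In particular $\|T_i\|\le2$. The vectors $\eta_i:=T_i^*\nu_i$ are $(\nu_i,0)$ for $i<k$ and $(\nu_k+p,-\kappa)$ for $i=k$. Therefore

$$\sum_i\lambda_i\eta_i=\delta\xi.\tag{6.7}$$

For $z\in[z_0,z_k)$ set

$$Q(z):=\sum_{z_i>z}\lambda_i\eta_i,\qquad\pi(z):=-\langle Q(z),\Gamma'(z)\rangle.$$

Then $|Q|\le2$, and the last coordinate of $Q$ is $-\delta$. We claim that, for $i=1,\dots,k$,

$$|T_i\Gamma'(z)|\le\frac4{\lambda_k}\,\pi(z)\qquad\text{for a.e. }z\in[z_0,z_i].\tag{6.8}$$

In particular $\pi\ge0$. There are two cases.

If $z<z_k-3\rho$, then $|\gamma'|\le\delta/4$. Hence $\pi\ge\delta/2$ and $|T_i\Gamma'|\le\delta/2+\kappa\le2\delta/\lambda_k$.

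If $z_k-3\rho<z<z_k$, only $i=k$ is concerned. Here $Q=\lambda_k\eta_k$ and $T_k\Gamma'=\kappa(\sigma'(s)-1)\nu_k$. Since $\sigma'\le1$, this gives $\pi=\lambda_k|T_k\Gamma'|$. The claim follows.

**Step 3: the reference arc.** Define

$$r_j:=\min\Big\{\frac{\rho_j}{5\sqrt n},\ \frac{\lambda_k\delta_j}{200\,nP_j}\Big\},\qquad\varepsilon_j:=\min\Big\{r_j,\ \frac{\delta_jr_{j+1}}{10}\Big\}.$$

Choose $1=t_1>t_2>\dots>0$ with $t_j\le\varepsilon_j/(3j)$ for $j\ge2$. Let $\bar z$ be the odd increasing function that maps each $[t_{j+1},t_j]$ affinely onto $Z_j$. Then $\bar y:=\Gamma\circ\bar z$ is an absolutely continuous arc in $\mathcal K$.

For an arc $y=(x,z)$ we write $w=(\omega,\zeta):=y-\bar y$ and

$$V(t):=\max_{\xi\in\Xi}\langle\xi,w(t)\rangle=\max_l|\omega_l(t)|-\zeta(t).$$

We denote by $[0,\bar y'(t)]$ the segment joining $0$ to $\bar y'(t)$.

**Lemma 6.1.** *Let $y=(x,z):[0,1]\to\mathcal K$ be absolutely continuous, with $z(0)\le0$ and*

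$$\int_0^{t_j}\operatorname{dist}\big(y'(t),[0,\bar y'(t)]\big)\,dt\le\varepsilon_j.\tag{6.9}$$

*If $V(t_j)\le r_j$, then $V(t_{j+1})\le r_{j+1}$.*

*Proof.* We drop the index $j$ from $\varepsilon_j,\delta_j,\rho_j,r_j,P_j$, and we may assume that $V(t_{j+1})\ge0$. Projecting $y'$ onto the segment, we obtain

$$w'=-\beta\,\Gamma'(\bar z)+f,\qquad0\le\beta\le\bar z',\qquad\int_0^{t_j}|f|\,dt\le\varepsilon,$$

with $\beta$ and $f$ measurable. Since $\zeta(0)\le0$, we have $\zeta\le\varepsilon$ on $[0,t_j]$. Thus $|\zeta|\le2\varepsilon-\zeta$, and

$$|w|\le\sqrt n\,(V+2\varepsilon)\quad\text{on }[0,t_j].\tag{6.10}$$

For every $\xi\in\Xi$ we have $1/2\le-\langle\xi,\Gamma'\rangle\le3/2$. Hence, for $0\le s\le t\le t_j$,

$$\frac12\int_s^t\beta-2\varepsilon\ \le\ \langle\xi,w(t)-w(s)\rangle\ \le\ \frac32\int_s^t\beta+2\varepsilon.\tag{6.11}$$

In particular $V\le V(t_j)+2\varepsilon\le3r$ on $[0,t_j]$. By (6.10),

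$$|w|\le5\sqrt n\,r\le\rho\quad\text{on }[0,t_j].\tag{6.12}$$

Choose $\xi$ with $\langle\xi,w(t_{j+1})\rangle=V(t_{j+1})$. Let $s_0<\dots<s_k$ be the times at which $\bar z$ takes the values $z_0,\dots,z_k$ of $Z_{j,\xi}$. Set

$$\alpha:=\langle\xi,w(s_0)\rangle+2\varepsilon,\qquad\Pi:=\int_{s_0}^{s_k}\beta\,\pi(\bar z)\,dt\ge0,\qquad W:=\alpha+\Pi+\varepsilon.$$

Applying (6.11) on $[t_{j+1},s_0]$, we find

$$\alpha\ge V(t_{j+1})+\frac12\int_{t_{j+1}}^{s_0}\beta\ge0,\qquad V(s_0)\le V(t_{j+1})+\frac32\int_{t_{j+1}}^{s_0}\beta+2\varepsilon\le3\alpha+2\varepsilon.$$

Hence $V(t_{j+1})\le W$. By (6.10), we also have $|w(s_0)|\le\sqrt n(3\alpha+4\varepsilon)$.

Put $X_i:=T_iw(s_i)$ for $i=1,\dots,k$. By (6.12) and (6.6), $a_i+X_i=\Psi(y(s_i))\in K$ and $|X_i|\le10\sqrt n\,r$. Integrating $T_iw'$ over $[s_0,s_i]$ and using (6.8) gives a second bound:

$$|X_i|\le2|w(s_0)|+\frac{4}{\lambda_k}\Pi+2\varepsilon\le\frac{10\sqrt n}{\lambda_k}\,W.$$

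Multiplying the two bounds and using (2.1), we obtain

$$\sum_i\lambda_i\langle\nu_i,X_i\rangle\le\frac{100\,nPr}{\lambda_k}\,W\le\frac\delta2\,W.$$

On the other hand, by (6.7) and since $\delta\le1$,

$$\sum_i\lambda_i\langle\nu_i,X_i\rangle=\delta\langle\xi,w(s_0)\rangle+\int_{s_0}^{s_k}\langle Q(\bar z),w'\rangle\,dt\ \ge\ \delta(\alpha-2\varepsilon)+\Pi-2\varepsilon\ \ge\ \delta W-5\varepsilon.$$

Consequently $V(t_{j+1})\le W\le10\varepsilon/\delta\le r_{j+1}$. □

**Step 4: the Lagrangian.** Extend $\bar y'$ by zero outside $[-1,1]$. Put $R_j:=\varepsilon_j/(3t_j)$, so that $R_j\ge j$ for $j\ge2$, and define

$$D_j(t,u):=\operatorname{dist}\big(u,\,[0,\bar y'(t)]+R_j\mathbb B\big),\qquad\Lambda_j:=3E/\varepsilon_j.$$

The function $D_j$ is convex in $u$. It vanishes at $u=\bar y'(t)$ and for $|u|\le R_j$, and

$$|D_j(t,u)-D_j(t',u')|\le|\bar y'(t)-\bar y'(t')|+|u-u'|.$$

Let $\tilde D_j$ be its convolution in $(t,u)$ with a standard mollifier of radius at most $1$. Then $\tilde D_j$ is nonnegative, smooth, convex in $u$, and vanishes for $|u|\le R_j-1$. Translations are continuous in $L^1$, so the radius can be taken so small that

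$$\int_{-1}^1\sup_u|\tilde D_j(t,u)-D_j(t,u)|\,dt\le\frac{2^{-j-1}}{\Lambda_j}\le\frac{\varepsilon_j}3.\tag{6.13}$$

By the theorem of de la Vallée Poussin, there is a smooth, convex, superlinear $\phi\ge0$ on $\mathbb R_+$ with $\phi'>0$ and

$$\int_{-1}^1\phi\big(\sqrt{1+|\bar y'|^2}\big)\,dt\le\frac12.$$

Set

$$L(t,u):=\phi\big(\sqrt{1+|u|^2}\big)+\sum_{j\ge1}\Lambda_j\tilde D_j(t,u).$$

The sum is locally finite because $R_j\to\infty$. Hence $L$ is $C^\infty$, satisfies (H) and has a positive definite Hessian in $u$. Finally let

$$\mathcal J(y):=\frac{2E}{r_1^2}\big(|y(-1)-\bar y(-1)|^2+|y(1)-\bar y(1)|^2\big)+\int_{-1}^1L(t,y')\,dt.$$

By (6.13), $\mathcal J(\bar y)\le\frac12+\sum_j2^{-j-1}=1$. This proves i).

**Step 5: conclusion.** Let $y=(x,z)$ be an arc in $\mathcal K$ with $\mathcal J(y)\le E$. By the definition of $\mathcal J$ and (6.13),

$$|w(\pm1)|\le\frac{r_1}{\sqrt2},\qquad\int_{-1}^1D_j(t,y')\,dt\le\frac E{\Lambda_j}+\frac{\varepsilon_j}3=\frac{2\varepsilon_j}3\quad\forall\,j.\tag{6.14}$$

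The transformation $y(t)\mapsto(x(-t),-z(-t))$ fixes $\bar y$, and it preserves both the state constraint and (6.14). We may therefore assume that $z(0)\le0$.

Since $R_jt_j=\varepsilon_j/3$, (6.14) implies (6.9) for every $j$. It also gives $V(1)\le\sqrt2\,|w(1)|\le r_1$. By Lemma 6.1 and induction, $V(t_j)\le r_j\le2^{-j}$ for all $j$. Since $-\zeta\le V$,

$$z(t_j)\ge\bar z(t_j)-2^{-j}=2^{-j}.$$

Using $\varepsilon_j\le2^{-j}$, we conclude that

$$\frac{z(t_j)-z(0)}{t_j}\ge\frac{3j\,2^{-j}}{\varepsilon_j}\ge3j\qquad\forall\,j\ge2.$$

Hence $y$ is not Lipschitz, which proves ii). □
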